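# The Sparsest Gevrey ICA Solutions of a Generic Acyclic Causal Model Are Its Exogenous Variables, up to Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

The EEMBI algorithm of Dong and Gao generates exogenous variables by Independent Component Analysis (ICA) and reads a causal graph from their Markov blankets. Nonlinear ICA has infinitely many solutions, and they give different graphs. We prove that it suffices to choose a solution whose blankets have the smallest total size. The setting is an arbitrary directed acyclic graph on $n$ real variables, with no hidden confounding and a positive density with exponential tails. Mechanisms and ICA solutions obey uniform Gevrey derivative bounds of a fixed order $s\ge n^2+2$. The mechanisms are generic, in the sense of Baire, under perturbations supported in a box.

In this setting, the sorted blanket sizes of every ICA solution dominate the sorted family sizes of the true graph. Equality holds exactly for the exogenous variables of Markov equivalent graphs, up to permutation and monotone transformations. Solutions are not assumed to be triangular or invertible, so sparsity alone forces acyclicity. Faithfulness cannot replace genericity.

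## 1. Introduction

Causal structure learning asks which Directed Acyclic Graph (DAG) produced an observed distribution. Constraint-based methods answer with conditional independence tests. Score-based and permutation-based methods look for a sparse graph that fits, and they keep it acyclic by searching over orderings or by an explicit constraint (Raskutti and Uhler, 2018; Zheng et al., 2018).

A third approach recovers the noise first. In a linear non-Gaussian model, ICA returns the exogenous variables, and the unmixing matrix is automatically triangular up to permutations (Shimizu et al., 2006). Dong and Gao (2023) proposed EEMBI to carry this idea to general Structural Causal Models (SCM). They observed that the Markov blanket of an exogenous variable consists of its own node and that node's parents. They closed by asking for an ICA method that recovers exogenous variables accurately. The obstacle is that independence does not determine nonlinear components (Hyvärinen and Pajunen, 1999).

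Existing remedies need more information or more structure. Monti et al. (2019), Reizinger et al. (2023) and Montagna and Locatello (2026) use auxiliary variables or several environments. Zheng et al. (2022) use sparsity of the mixing function, with a condition on its support and a hypothesis linking the true and estimated Jacobians.

Two lines of work are closest to ours. Xi et al. (2023) show that a sparsest map among *triangular* maps identifies the equivalence class; see also Spantini et al. (2018) and Blørstad et al. (2026). Ng et al. (2020), building on Ghassami et al. (2020), allow cycles and show that sparsity alone returns a DAG. Their theorem concerns *linear Gaussian* models whose skeleton has no triangle, and it includes a hypothesis on competing graphs with no more edges.

We allow cyclic and nonlinear competitors together, and put no restriction on the true DAG. For generic mechanisms, and among ICA solutions with the derivative bounds of Section 2, we prove the following.

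1. For every $k$, the number of components with at most $k$ inputs is at most the number of nodes with fewer than $k$ parents.
2. The solutions with the fewest inputs in total are exactly the exogenous variables of DAGs equivalent to the true one.
3. With this choice of solution, EEMBI returns the true equivalence class.

Conditional independence cannot prove these statements, because they fail for some faithful distributions. Our main tool is a compression argument. If too many components had few inputs, we could make the large mechanisms nearly deterministic while barely changing the law of those components. Too little entropy would then remain to produce that law.

Section 2 sets up the model. Section 3 gives the counting theorems, and Section 4 gives the main theorem and its consequences. Section 5 contains examples and Section 6 concludes. Proofs are collected in Appendix A.

**Notation:** The nodes are $V=\{1,\dots,n\}$, the endogenous vector is $\mathbf x\in\mathbb R^n$, and $\mathbf x_W$ is its restriction to $W\subset V$. Vectors and vector-valued maps are bold. The letters $C,c$ denote positive constants that may change between occurrences.

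## 2. Preliminaries

This section recalls Bayesian networks, then defines our models and ICA solutions.

### 2.1 Bayesian Networks

Let $\mathcal G=(V,\mathcal E)$ be a DAG. We write $Pa_j$, $Ch_j$ and $MB_j$ for the parents, children and Markov blanket of $j$, and call $Fa_j=\{j\}\cup Pa_j$ the *family* of $j$. A density *factorizes* over $\mathcal G$ if
$$p(\mathbf x)=\prod_{j\in V}p_j(x_j\mid \mathbf x_{Pa_j}).$$
Every d-separation of $\mathcal G$ is then a conditional independence of $p$.

**Definition 1.** A distribution that factorizes over $\mathcal G$ is *faithful* if it has no other conditional independencies. Two DAGs are *I-equivalent*, or Markov equivalent, if they have the same d-separations.

**Theorem 2.**

1. (Verma and Pearl, 1990) Two DAGs are I-equivalent exactly when they have the same skeleton and V-structures.
2. (Meek, 1995) Every DAG has a faithful distribution in which each variable takes finitely many values.

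An equivalence class is represented by its Completed Partially Directed Acyclic Graph (CPDAG), which directs an edge when all members of the class agree on it.

### 2.2 Structural Causal Models

We consider SCMs $x_j=g_j(\mathbf x_{Pa_j},e_j)$ with independent continuous scalar noises, where $g_j$ is strictly increasing in $e_j$. Up to a monotone transformation, $e_j$ equals
$$U_j^{\mathcal G}(\mathbf x)=\int_{-\infty}^{x_j}p_j(t\mid\mathbf x_{Pa_j})\,dt .$$
Conversely, whenever $p$ factorizes over a DAG $\mathcal H$, the variables $U_j^{\mathcal H}(\mathbf x)$ are independent and uniform on $(0,1)$ (Rosenblatt, 1952). We call them the *exogenous variables of $\mathcal H$*.

**Definition 3.** A smooth function $u$ on a Euclidean space has (Gevrey) *order $s$ with constant $M$* if $|u(0)|\le M$ and
$$|\partial^\alpha u(\mathbf x)|\le M^{|\alpha|}(|\alpha|!)^s\qquad\text{for all }\mathbf x\text{ and all }|\alpha|\ge1 .$$
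It has *order $s$* if this holds for some $M$.

Affine functions, $\tanh$, the Gaussian distribution function and their compositions have order 1. There are compactly supported bump functions of order 2. The classes grow with $s$. **Throughout, we fix $s\ge n^2+2$.**

Fix any *reference model* $p^0=\prod_jp_j^0$ on $\mathcal G$ such that all $p_j^0$ are positive, their conditional distribution functions have order $s-1$, and $p^0(\mathbf x)\le Ce^{-c|\mathbf x|}$. Examples are linear Gaussian models and $\tanh$ networks with additive Gaussian noise.

We let the mechanisms vary inside the box $[-2,2]^n$. Any other box, however large or small, reduces to this one by an affine change of each variable.

**Definition 4.** Let $\mathcal D_j$ be the space of functions $v(\mathbf x_{Fa_j})$ of order $s-1$ that are supported in $[-2,2]^{Fa_j}$ and satisfy $\int v\,dx_j=0$. Let $\mathcal B_j$ be its completion in the norm
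$$\|v\|=\sup_{\alpha,\mathbf x}\frac{|\partial^\alpha v(\mathbf x)|}{(|\alpha|!)^s}.$$
The *model space* $\mathcal M$ consists of all tuples of positive mechanisms $p_j=p_j^0+v_j$ with $v_j\in\mathcal B_j$. A property holds for *generic* $p\in\mathcal M$ if it holds on a countable intersection of dense open sets.

The space $\mathcal M$ is an open subset of a Banach space, so a generic property holds on a dense set by Baire's theorem. Each $p_j^0$ is bounded below on the box. Hence $|v_j|\le C\|v_j\|p_j^0$, and, locally uniformly in $p\in\mathcal M$,
$$p(\mathbf x)\le Ce^{-c|\mathbf x|}.\tag{1}$$

### 2.3 Independent Component Analysis

**Definition 5.** An *ICA solution* for $p$ is a map $\mathbf F:\mathbb R^n\to\mathbb R^n$, with components of order $s$, such that the variables $e_i=F_i(\mathbf x)$ are independent and have bounded densities. Its *blankets* and its *size* are
$$S_i=\{j:\partial_jF_i\not\equiv0\},\qquad \operatorname{size}(\mathbf F)=\sum_i|S_i| .$$

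The variable $e_i$ is a function of $\mathbf x$ and $p$ is positive. So $e_i$ is independent of $\mathbf x_{V\setminus S}$ given $\mathbf x_S$ exactly when $S\supset S_i$. Thus $S_i$ is the exogenous Markov blanket of Dong and Gao (2023).

For every $p\in\mathcal M$, the map $\mathbf U^{\mathcal G}$ is an ICA solution of size at most $n+|\mathcal E|$. Definition 5 also admits the noise maps of models with feedback, and maps that are not injective.

## 3. Counting Independent Components

This section states three properties of generic models. The first two are needed after conditioning, so we introduce notation for a nonempty set $W\subset V$:

- $p_W$ is the conditional density of $\mathbf x_W$ given $\mathbf x_{V\setminus W}=0$;
- $\mathcal E_W$ is the set of edges inside $W$, and $d_W(a)$ is the number of neighbours of $a$ in $W$;
- $n_k(W)$ is the number of $j\in W$ with $|Fa_j\cap W|\le k$.

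The first theorem limits the number of components with small blankets.

**Theorem 6.** For generic $p\in\mathcal M$, the following holds for all $W$ and all $k\ge1$. Let $f_1,\dots,f_m$ be functions of order $s$ on $\mathbb R^W$, each depending on at most $k$ variables. If they are independent with bounded densities under $p_W$, then $m\le n_k(W)$.

*Proof.* See Appendix A. ∎

The comparison of metric entropies of functions of $k$ and of $k+1$ variables goes back to work on Hilbert's thirteenth problem (Vitushkin, 1954; Kolmogorov and Tikhomirov, 1959). It does not apply directly here, because the $f_i$ do not determine $p$ and may be insensitive to some mechanisms. The proof uses that insensitivity to replace the mechanisms, one at a time, by sparse ones.

The second theorem limits the number of components that can ignore a given variable.

**Theorem 7.** For generic $p\in\mathcal M$, the following holds for all $W$ and all $a\in W$. Let $\mathbf f:\mathbb R^{W\setminus\{a\}}\to\mathbb R^m$ be Lipschitz. If, under $p_W$, the vector $\mathbf f(\mathbf x_{W\setminus\{a\}})$ has a bounded density and is independent of $x_a$, then
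$$m\le|W|-1-d_W(a).$$

*Proof.* See Appendix A. ∎

This is a graphical relative of generic completeness of instrumental variables (Andrews, 2017). The third property is known in other model spaces (Meek, 1995; Boeken et al., 2024), and we verify it in ours.

**Theorem 8.** Generic $p\in\mathcal M$ is faithful to $\mathcal G$.

*Proof.* See Appendix A. ∎

## 4. Smallest Exogenous Markov Blankets

We first identify the sparsest ICA solutions and then use them in EEMBI.

### 4.1 Generating Exogenous Variables

**Theorem 9 (Main theorem).** Let $\mathcal G$ be any DAG on $n$ nodes, let $s\ge n^2+2$, and let $\mathcal M$ be the model space of Definition 4 around any reference model. For generic $p\in\mathcal M$, every ICA solution $\mathbf F$ of order $s$ satisfies the following.

1. For each $k\ge1$,
$$\#\{i:|S_i|\le k\}\le\#\{j:|Fa_j|\le k\}.$$
In particular, $\operatorname{size}(\mathbf F)\ge n+|\mathcal E|$. This minimum is attained by $\mathbf U^{\mathcal G}$.
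2. We have $\operatorname{size}(\mathbf F)=n+|\mathcal E|$ if and only if, after permuting the components,
$$F_j=h_j\circ U_j^{\mathcal H},\qquad j\in V,$$
for strictly monotone functions $h_j$ and a DAG $\mathcal H$ that is I-equivalent to $\mathcal G$. In that case $S_j$ is the family of $j$ in $\mathcal H$.

*Proof.* See Appendix A. ∎

The two counting theorems alternate in the proof. Theorem 6 forces a sparsest solution to have a component that depends on a single variable $x_a$. Theorem 7 forces many other components to use $x_a$. After conditioning on $x_a$, the remaining components are therefore again as sparse as possible, and the argument repeats.

By part 1, every penalty $\sum_i\phi(|S_i|)$ with $\phi$ strictly increasing has the same minimizers. Part 2 gives identifiability for nonlinear ICA from a single distribution.

**Corollary 10.** Let $p$ be generic as in Theorem 9, and suppose that no undirected edge of the CPDAG meets $j$. Then every ICA solution of smallest size contains $U_j^{\mathcal G}$, up to a strictly monotone transformation. If the CPDAG is fully directed, that solution is unique up to permutation and such transformations.

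*Proof.* The node $j$ has the same parents in every equivalent DAG $\mathcal H$, so $U_j^{\mathcal H}=U_j^{\mathcal G}$. ∎

### 4.2 Matching and Intersection

Algorithm 1 is the population version of EEMBI with a new generating phase. The other phases are due to Dong and Gao (2023). From their matching problem we need only the constraint that matched variables are dependent.

> **Algorithm 1: EEMBI with smallest blankets**
>
> **Input:** the density $p$.
>
> 1. Find the endogenous Markov blankets $MB_j$.
> 2. Generate $\mathbf e=\mathbf F(\mathbf x)$ from an ICA solution of smallest size.
> 3. Permute $\mathbf e$ so that $e_j$ and $x_j$ are dependent for every $j$.
> 4. Take $S_j\cap MB_j$ as the parents of $j$.
>
> **Output:** the CPDAG of the resulting graph.

**Corollary 11.** For generic $p\in\mathcal M$, the permutation in line 3 exists and is unique, the graph in line 4 is acyclic, and the output is the CPDAG of $\mathcal G$.

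*Proof.* See Appendix A. ∎

The criterion is also consistent from samples when a Gevrey constant is known. Let $P$ be the law of $\mathbf x$ and $P_\ell$ the empirical law of $\ell$ independent observations. Let $d_{BL}$ be the bounded Lipschitz distance, and let $\mathbf F_*$ denote the image of a law under $\mathbf F$.

Choose thresholds $t_\ell\to0$ with $d_{BL}(P_\ell,P)/t_\ell\to0$ almost surely. Under (1), the choice $t_\ell=1/\log\ell$ works (Fournier and Guillin, 2015).

**Corollary 12.** Let $p\in\mathcal M$ be generic, and let $M$ be a constant of order $s$ for all components of $\mathbf U^{\mathcal G}$. Among maps whose components have order $s$ with constant $M$, let $\hat{\mathbf F}_\ell$ have smallest size subject to
$$d_{BL}\big((\hat{\mathbf F}_\ell)_*P_\ell,\ \mathrm{Unif}[0,1]^n\big)\le t_\ell .$$
Almost surely, for all large $\ell$, the blankets of $\hat{\mathbf F}_\ell$ are the families of a DAG that is I-equivalent to $\mathcal G$.

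*Proof.* See Appendix A. ∎

## 5. Examples

The first two examples show that neither minimality nor genericity can be dropped. The third illustrates full identification.

### 5.1 Independence Is Not Enough

Let $x_1=e_1$, $x_2=e_2$ and $x_3=x_1+x_2+e_3$, with independent standard Gaussian noises. The variables
$$e_1'=x_1-\tfrac13x_3,\qquad e_2'=x_2-\tfrac12(x_3-x_1),\qquad e_3'=x_3$$
are also independent. They pass the matching phase, and intersection then returns a complete DAG, losing the V-structure.

The vector $\mathbf e'$ is an invertible function of $\mathbf e$ but not a componentwise one. So the uniqueness statement in Section 4.1 of Dong and Gao (2023) needs a further hypothesis. Here the spurious solution has size 6 and the true one has size 5.

### 5.2 Faithfulness Is Not Enough

Define a Gaussian vector from independent standard Gaussian noises by
$$e_i=x_i-x_5\quad(i\le4),\qquad e_5=x_5-x_1-x_2-x_3-x_4 .$$
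Its precision matrix has $K_{55}=5$, $K_{i5}=-2$ and $K_{ij}=1+\delta_{ij}$ for $i,j\le4$. After marginalizing $r$ of the first four variables, the off-diagonal entries are $-2/(1+r)$ and $1/(1+r)$. After also marginalizing $x_5$, they are $1/(5+r)$.

No conditional independence holds, so the distribution is faithful to a complete DAG, for which $n+|\mathcal E|=15$. Yet the displayed cyclic solution has size 13. This distribution is an admissible reference model. By Theorem 9, there are arbitrarily small perturbations of it that have no ICA solution of size below 15.

### 5.3 A Fully Identified Model

Take the edges $1\to3$, $2\to3$, $3\to4$ and $1\to4$. The skeleton has a triangle and the CPDAG is fully directed. For generic mechanisms, the smallest size is 8, and every solution of that size recovers all four exogenous variables.

## 6. Conclusion

For generic acyclic models with Gevrey mechanisms, minimizing the exogenous Markov blankets over Gevrey ICA solutions recovers the exogenous variables up to Markov equivalence. No ordering, acyclicity constraint or auxiliary data is needed. This supplies a generating phase under which EEMBI is correct.

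Genericity is meant in the sense of Baire, so we certify no individual model and make no probability-one claim. The proof uses the uniform derivative bounds in an essential way. It does not cover discrete variables or hidden confounders, and it gives no efficient method for finding the minimizer.

## Appendix A. Proof

Fix a function $\chi$ of order 2 with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For a vector argument, $\chi$ means the product over coordinates. Given $p\in\mathcal M$, let $\tau>0$ be a lower bound for all $p_j$ on the box. From $z^l/l!\le e^z$ we get
$$\sup_{l\ge0}\frac{t^l}{(l!)^\sigma}\le\exp(\sigma t^{1/\sigma})\qquad(t,\sigma>0).\tag{2}$$

### Proof of Theorem 6

Fix $W$, $k$ and a positive integer $M$. Let $B$ be the set of nodes of $W$ with at least $k$ parents in $W$. Put
$$b=|B|,\qquad m=|W|-b+1=n_k(W)+1.$$
It suffices to exclude $m$ such functions. If $b=0$, this holds because a Lipschitz image of $\mathbb R^W$ is null in $\mathbb R^m$. Otherwise $b\le n-k$, since the first $k$ nodes of $W$ in a topological order are outside $B$. Relabel so that $B=\{1,\dots,b\}$.

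Let $\mathcal K$ be the set of maps $\mathbf f:\mathbb R^W\to\mathbb R^m$ whose components have order $s$ with constant $M$ and depend on at most $k$ variables each. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

Let $\mathcal Z$ be the set of $p\in\mathcal M$ for which some $\mathbf f\in\mathcal K$ has, under $p_W$, independent components with densities at most $M$. Both properties survive weak limits, so $\mathcal Z$ is closed by compactness and (1). There are countably many triples $(W,k,M)$, so it suffices to show that $\mathcal Z$ has empty interior.

Suppose that $p$ is an interior point. Let $N$ be a large integer and put
$$\lambda=N^{1/(s-2)},\qquad r=N^k\lambda^{3k},\qquad\Gamma=\{0,\dots,N-1\}.$$
Implied constants below do not depend on $N$. Every fixed power of $N$ is $o(e^\lambda)$.

**Step 1: a family of perturbations.** Fix a nonzero $\psi$ of order 2, supported in $[0,1]$, with $0\le\psi\le1$. Put $\psi_w(t)=\psi(Nt-w)$ for $w\in\Gamma$, and let $\psi_{\mathbf u}$ be the corresponding product for $\mathbf u\in\Gamma^k$. For each $j\in B$, choose a set $T_j$ of $k$ parents of $j$ in $W$.

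Let $\Theta$ be the polytope of nonnegative arrays $\theta(\mathbf u,w)$ with $\sum_w\theta(\mathbf u,w)=N$ for all $\mathbf u$. Its dimension is $d=N^k(N-1)$. For $\boldsymbol\theta\in\Theta^b$ and $j\in B$, define
$$p_j^{\boldsymbol\theta}=p_j+\tau\,\chi(\mathbf x_{Pa_j\setminus T_j})\sum_{\mathbf u,w}\big(\theta_j(\mathbf u,w)-1\big)\psi_{\mathbf u}(\mathbf x_{T_j})\psi_w(x_j).$$
Leave the other mechanisms unchanged. The added term lies in $\mathcal D_j$. The bumps occupy different grid cells and $p_j\ge\tau$ on the box, so
$$\tau\,\chi(\mathbf x_{Pa_j\setminus T_j})\sum_{\mathbf u,w}\theta_j(\mathbf u,w)\psi_{\mathbf u}(\mathbf x_{T_j})\psi_w(x_j)\ \le\ p_j^{\boldsymbol\theta}\ \le\ Np_j.\tag{3}$$

The derivatives of order $l$ of a bump $\chi\psi_{\mathbf u}\psi_w$ are at most $C(CN)^l(l!)^2$. By (2), its norm is $e^{O(\lambda)}$. Let $\Theta_\delta$ be the Euclidean ball of radius $\delta$ about the all-ones array, within the affine hull of $\Theta$. There is therefore a constant $C_0\ge1$ such that, with $\delta=e^{-C_0\lambda}$,
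$$p^{\boldsymbol\theta}\in\mathcal Z\qquad\text{for all }\boldsymbol\theta\in\Theta_\delta^b.\tag{4}$$
Arrays in $\Theta_\delta$ have entries in $[0,2]$.

For every $\boldsymbol\theta\in\Theta^b$, define
$$\mu^{\boldsymbol\theta}(\mathbf y)=\prod_{j\in V}p_j^{\boldsymbol\theta}\Big|_{\mathbf x_W=\mathbf y,\ \mathbf x_{V\setminus W}=0},\qquad \pi^{\boldsymbol\theta}(\mathbf a)=N^{-|W|}\prod_{j\in B}\theta_j(\mathbf a_{T_j},a_j).$$
By (1) and (3), $0\le\mu^{\boldsymbol\theta}(\mathbf y)\le CN^ne^{-c|\mathbf y|}$. The function $\pi^{\boldsymbol\theta}$ is the law of a Bayesian network on $\Gamma^W$, in which $j\in B$ has parents $T_j$ and the other nodes are uniform roots. Both $\mu^{\boldsymbol\theta}$ and $\pi^{\boldsymbol\theta}$ are affine in each $\theta_j$ separately.

**Step 2: the independence defect.** Let $L$ bound all components of all $\mathbf f\in\mathcal K$ on $[0,1]^W$. For integers $|z|\le LN+1$, put $h_z(t)=\max(0,1-|Nt-z|)$. These functions sum to 1 on $[-L,L]$ and have integral $1/N$.

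Given $\mathbf f\in\mathcal K$ and numbers $q_i(z)\in[0,C_1/N]$, define the vector $\mathbf D_{\mathbf f,\mathbf q}(\boldsymbol\theta)$ with coordinates
$$\int\prod_{i=1}^mh_{z_i}(f_i(\mathbf y))\,\mu^{\boldsymbol\theta}(\mathbf y)\,d\mathbf y-\prod_{i=1}^mq_i(z_i),$$
indexed by $(z_1,\dots,z_m)$. We use the Euclidean norm. This vector is affine in each $\theta_j$, with Lipschitz constant $N^{O(1)}$.

For $\boldsymbol\theta\in\Theta_\delta^b$, the total mass of $\mu^{\boldsymbol\theta}$ is $O(1)$. So, for a suitable constant $C_1$, (4) gives a pair $(\mathbf f,\mathbf q)$ with $\mathbf D_{\mathbf f,\mathbf q}(\boldsymbol\theta)=0$. Indeed, take $q_i(z)$ to be the expectation of $h_z(f_i)$, and multiply $q_1$ by the total mass.

**Step 3: a small net.** Put
$$\kappa=b(C_0+2)+1,\qquad\varepsilon_t=\exp\big(-\kappa\lambda+t(C_0+2)\lambda\big),$$
so that $\varepsilon_b=e^{-\lambda}$. We construct a set $\mathcal N_0$ of pairs $(\mathbf f,\mathbf q)$, with $\log|\mathcal N_0|=O(\lambda r)$, such that every $\boldsymbol\theta\in\Theta_\delta^b$ has $|\mathbf D_{\mathbf f,\mathbf q}(\boldsymbol\theta)|\le\varepsilon_0$ for some pair in $\mathcal N_0$.

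By the tail bound on $\mu^{\boldsymbol\theta}$, it is enough to approximate $\mathbf q$, and $\mathbf f$ on a cube of side $O(\lambda)$, to accuracy $e^{-(\kappa+1)\lambda}$. The numbers $q_i(z)$ contribute $O(N\lambda)$ to the logarithm of the size.

For a component $f_i$, first choose its $k$ variables. Put $l=\lceil(\kappa+2)\lambda\rceil$ and divide the $k$-dimensional cube into cubes of side $\zeta=(ekMl^{s-1})^{-1}$. There are $O(\lambda^{sk})$ of them. On each, the Taylor polynomial of degree $l-1$ has error at most
$$(kM\zeta)^l(l!)^{s-1}\le e^{-l}.$$
After rescaling the small cube to unit size, the same estimate bounds the nonconstant coefficients by 1. The constant coefficient is $O(\lambda)$.

In total there are $O(\lambda^{sk}l^k)=O(r)$ coefficients, each needed to accuracy $e^{-O(\lambda)}$. Keep one pair $(\mathbf f,\mathbf q)$ for each attainable list of rounded values. This gives $\mathcal N_0$.

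**Step 4: making the mechanisms sparse.** Draw $\theta_1,\dots,\theta_b$ independently and uniformly from $\Theta_\delta$. Say that a tuple $(\mathbf f,\mathbf q,\eta_1,\dots,\eta_t)$ with $\eta_i\in\Theta$ *fits* if $\boldsymbol\vartheta=(\eta_1,\dots,\eta_t,\theta_{t+1},\dots,\theta_b)$ satisfies
$$|\mathbf D_{\mathbf f,\mathbf q}(\boldsymbol\vartheta)|\le\varepsilon_t,\qquad \pi^{\boldsymbol\vartheta}(\mathbf a_{T_j}=\mathbf u)\le(2^b+t)N^{-k}\quad(j\in B,\ \mathbf u\in\Gamma^k).\tag{5}$$

*Claim.* For $t=0,\dots,b$ there is a nonrandom set $\mathcal N_t$ of such tuples with these properties:

- $\log|\mathcal N_t|=O(\lambda r)$;
- every $\eta_i$ in every tuple has $O(r)$ nonzero entries;
- with probability at least $1-te^{-\lambda}$, some tuple of $\mathcal N_t$ fits.

The case $t=0$ follows from Step 3 and the bound 2 on the entries. Assume the claim for some $t<b$, and put
$$r_t=\lceil1+\lambda^{-1}\log|\mathcal N_t|\rceil=O(r),\qquad\sigma=e^\lambda d\,\varepsilon_t/\delta .$$
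Condition on $\theta_{t+2},\dots,\theta_b$. For each tuple of $\mathcal N_t$, the defect is now an affine function of $\theta_{t+1}$ on the affine hull of $\Theta$. Call the tuple *sensitive* if the linear part has at least $r_t$ singular values greater than $\sigma$.

For a sensitive tuple, the first inequality of (5) confines $r_t$ orthonormal coordinates of $\theta_{t+1}$ to intervals of length $2\varepsilon_t/\sigma$. Their joint density is at most $(d/(2\delta))^{r_t}$, because the volumes of unit balls satisfy $\mathrm{vol}_{i-1}/\mathrm{vol}_i\le i/2$. So this tuple fits with probability at most
$$\Big(\frac{d\,\varepsilon_t}{\delta\sigma}\Big)^{r_t}=e^{-\lambda r_t}\le\frac{e^{-\lambda}}{|\mathcal N_t|}.$$
Take a union bound and remove the conditioning. With probability at least $1-(t+1)e^{-\lambda}$, some tuple fits and is not sensitive.

Fix such a tuple. Consider all $\eta\in\Theta$ that satisfy both of the following:

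- $\eta-\theta_{t+1}$ is orthogonal to the right singular vectors whose singular values exceed $\sigma$;
- replacing $\theta_{t+1}$ by $\eta$ leaves the $bN^k$ marginal probabilities in (5) unchanged.

These arrays form a bounded polytope containing $\theta_{t+1}$. It is defined by nonnegativity and at most $r_t'=r_t+(b+1)N^k$ affine equations. A vertex $\eta$ of it therefore has at most $r_t'=O(r)$ nonzero entries. Replacing $\theta_{t+1}$ by this vertex changes the defect by at most $\sigma\operatorname{diam}\Theta$.

Fix in advance an $e^{-(\kappa+1)\lambda}$-net inside the set of arrays in $\Theta$ with at most $r_t'$ nonzero entries. By choosing first the support and then the values, we may take its size to be $e^{O(\lambda r)}$. Let $\mathcal N_{t+1}$ be the product of $\mathcal N_t$ with this net.

Round $\eta$ to a net point $\eta_{t+1}$. This changes the defect and each marginal probability by at most $\varepsilon_0\le N^{-k}$. The new defect is at most
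$$\varepsilon_t\big(2+N^{O(1)}e^{(C_0+1)\lambda}\big)\le\varepsilon_{t+1}.$$
Thus the extended tuple fits, and the claim follows.

**Step 5: an entropy contradiction.** For large $N$ we have $be^{-\lambda}<1$. So there are $\mathbf f$, $\mathbf q$ and arrays $\boldsymbol\eta=(\eta_1,\dots,\eta_b)$, each with $O(r)$ nonzero entries, that satisfy (5) with $t=b$. We bound the Shannon entropy $H(\mathbf a)$ of $\mathbf a\sim\pi^{\boldsymbol\eta}$ in two ways.

Let $Q_{\mathbf a}=\prod_{j\in W}[a_j/N,(a_j+1)/N]$. On this cell, bound the factors with $j\in B$ from below by (3), where $\chi=1$, and bound the others by $\tau$. Each variable occurs in at most $n$ bump factors, so
$$\int_{Q_{\mathbf a}}\mu^{\boldsymbol\eta}\ \ge\ \tau^n\Big(\int\psi^n\Big)^{|W|}\pi^{\boldsymbol\eta}(\mathbf a).$$
The set $\mathbf f(Q_{\mathbf a})$ lies in $[-L,L]^m$ and has diameter $O(1/N)$. Hence $O(1)$ of the products $\prod_ih_{z_i}$ sum to 1 on it. By (5),
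$$\int_{Q_{\mathbf a}}\mu^{\boldsymbol\eta}\le C\big((C_1/N)^m+e^{-\lambda}\big)=O(N^{-m}).$$
Every atom of $\pi^{\boldsymbol\eta}$ is therefore $O(N^{-m})$, and
$$H(\mathbf a)\ge m\log N-O(1).\tag{6}$$

On the other hand, for $j\in B$ the pair $(\mathbf a_{T_j},a_j)$ takes $O(r)$ values, while (5) gives $H(\mathbf a_{T_j})\ge k\log N-O(1)$. Thus
$$H(a_j\mid\mathbf a_{T_j})\le\log r-k\log N+O(1)=3k\log\lambda+O(1).$$
There are $m-1$ uniform roots, so the chain rule gives
$$H(\mathbf a)\le(m-1)\log N+3kb\log\lambda+O(1).\tag{7}$$
Together, (6) and (7) imply $(s-2-3kb)\log\lambda\le O(1)$. But
$$3kb\le3k(n-k)\le\tfrac34n^2<s-2.$$
Letting $N\to\infty$ gives a contradiction. ∎

### Proof of Theorem 7

Fix $W$ and $a$, and put $W'=W\setminus\{a\}$. The claim is trivial if $W'$ is empty. Let $Nb$ be the set of neighbours of $a$ in $W$, and let $B=\{a\}\cup(Ch_a\cap W)$.

We evaluate functions at $\mathbf x_{W'}=\mathbf y$, $x_a=t$ and $\mathbf x_{V\setminus W}=0$. Write $P_t(\mathbf y)$ for the value of $p$ there. Let $\mathcal L_p$ be the closed linear span of $\{P_t:t\in\mathbb R\}$ in $L^1(\mathbb R^{W'})$.

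Fix an even probability density $\beta$ of order 2 supported in $[-1,1]$, and put $\beta_d(t)=d\beta(dt)$ for integers $d\ge1$. Define
$$w_a=\chi(\mathbf x_{Pa_a\setminus W})\prod_{l\in Pa_a\cap W}\beta_d(x_l),\qquad w_j=\chi(\mathbf x_{Pa_j\setminus\{a\}})\big(\beta_d(x_j)-\beta(x_j)\big)\quad(j\in B\setminus\{a\}).$$
None of these functions depends on $x_a$. For $J\subset B$, put
$$R_J(t)=\prod_{j\in J}w_j\prod_{j\in V\setminus J}p_j ,$$
viewed as a function of $\mathbf y$. For fixed $d$ and $|t|\le1$ we have $|w_j|\le Cp_j$, so $|R_J(t)|\le Ce^{-c|\mathbf y|}$. By dominated convergence, $P_t$ and $R_J(t)$ are continuous in $(p,t)$ with values in $L^1$.

**Step 1: generically, $R_J(0)\in\mathcal L_p$ for all $J$ and $d$.** Fix $J$, $d$ and a rational $\varepsilon>0$. The condition
$$\operatorname{dist}(R_J(0),\mathcal L_p)<\varepsilon\tag{8}$$
is open in $p$, since it is witnessed by a finite linear combination. It remains to show that it is dense.

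We may start from a model with $p_j-p_j^0\in\mathcal D_j$ for all $j$. Then all $p_j$ are bounded and have order $s-1$. Choose an integer $h$ so large that the average of $R_J(t)$, with weight proportional to $\beta_h(t)^{|J|+1}$, is within $\varepsilon/2$ of $R_J(0)$.

Fix $\gamma$ with $1/s<\gamma<1/(s-1)$. For large $\omega$, put $\xi=\exp(-\omega^\gamma)$ and
$$p_j'=p_j+\xi\,w_j\,\beta_h(x_a)\sin(\omega x_a)\qquad(j\in J).$$
Leave the other mechanisms unchanged, so that $R_J$ does not change. Each added term lies in $\mathcal D_j$; for $j=a$, its integral vanishes because it is odd in $x_a$. By the Leibniz rule and (2), its norm is at most
$$C\xi\sup_l\sum_{i\le l}\frac{\omega^i}{(i!)^s}\frac{C^{l-i}}{(l-i)!}\le C\xi\exp(s\omega^{1/s}).$$
This tends to zero, so $p'\to p$ in $\mathcal M$.

Expanding the product gives
$$P'_t=\sum_{K\subset J}\big(\xi\beta_h(t)\sin\omega t\big)^{|K|}R_K(t),$$
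where the $R_K$ are formed from $p$. For each $\mathbf y$, the function $t\mapsto\beta_h(t)^{|K|+1}R_K(t)$ is supported in $[-1,1]$. Its $l$-th derivative is at most $C^{l+1}(l!)^{s-1}$, uniformly in $\mathbf y$.

Integrate by parts $\lfloor c\,\omega^{1/(s-1)}\rfloor$ times, with $c$ small. This bounds its Fourier transform by $C\exp(-c\,\omega^{1/(s-1)})$ at all frequencies of modulus at least $\omega$. The transform is also at most $Ce^{-c|\mathbf y|}$. The geometric mean of the two bounds shows that its $L^1$ norm in $\mathbf y$ is $o(\xi^n)$.

Now expand the powers of $\sin\omega t$ into exponentials. The frequency $|J|\omega$ occurs only for $K=J$, with coefficient $(2\mathrm i)^{-|J|}$. Hence, in $L^1$ as $\omega\to\infty$,
$$\Big(\frac{2\mathrm i}{\xi}\Big)^{|J|}\int\beta_h(t)e^{-\mathrm i|J|\omega t}P'_t\,dt\ \longrightarrow\ \int\beta_h(t)^{|J|+1}R_J(t)\,dt .$$
The real part of the left side belongs to $\mathcal L_{p'}$. So $p'$ satisfies (8) for large $\omega$, which proves density.

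**Step 2: the dimension bound.** Let $p$ have the property of Step 1, and put $\kappa=\tau/\max\beta$. Then $\mathcal L_p$ contains
$$\rho_d=\sum_{J\subset B}\kappa^{|J|}R_J(0)=\prod_{j\in B}(p_j+\kappa w_j)\prod_{j\notin B}p_j\,\Big|_{t=0}.$$
Every factor is nonnegative by the choice of $\kappa$. With constants independent of $d$,
$$\rho_d\ge c\prod_{l\in Nb}\beta_d(y_l)\ \text{ on }[-1,1]^{W'},\qquad \rho_d\le Ce^{-c|\mathbf y|}\prod_{l\in Nb}\big(1+\beta_d(y_l)\big)\ \text{ everywhere}.$$
Thus $\int\rho_d\le C$, and $\rho_d$ gives mass at least $c$ to
$$Y_d=\{\mathbf y\in[-1,1]^{W'}:|y_l|\le1/d\text{ for all }l\in Nb\}.$$

Let $\mathbf f$ be as in the theorem, with law $\nu$. By independence and continuity in $t$, we have $\mathbf f_*P_t=(\int P_t)\nu$ for every $t$. This relation is linear and closed in $L^1$, so it also holds for $\rho_d$. Therefore $\nu(\mathbf f(Y_d))\ge c$.

The set $Y_d$ is covered by $O(d^{|W'|-|Nb|})$ cubes of side $1/d$. Since $\mathbf f$ is Lipschitz and $\nu$ has a bounded density,
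$$c\le\nu(\mathbf f(Y_d))\le Cd^{\,|W'|-|Nb|-m}.$$
Letting $d\to\infty$ gives $m\le|W'|-|Nb|$. ∎

### Proof of Theorem 8

It suffices to treat single nodes $i,i'$ that are not d-separated by a set $S$. Put $T=\{i,i'\}\cup S$, and let $A$ consist of $T$ and its ancestors.

By Theorem 2 there is a faithful distribution $\pi=\prod_j\pi_j$ whose variables take values in a finite set $Y$. For some value of $\mathbf y_S$, the table $\pi(y_i,y_{i'},\mathbf y_S)$ has a nonzero $2\times2$ minor.

Take disjoint open intervals in $[-2,2]$ indexed by $Y\cup\{*\}$. In the interval indexed by $y$, choose a probability density $\beta_y$ and a cutoff $\chi_y$ that equals 1 on the support of $\beta_y$. Take both of order 2 and supported in that interval, and choose $t_y$ with $\beta_y(t_y)>0$. Define $v_j\in\mathcal D_j$ by
$$v_j=\sum_{\mathbf y_{Fa_j}}\pi_j(y_j\mid\mathbf y_{Pa_j})\big(\beta_{y_j}(x_j)-\beta_*(x_j)\big)\prod_{l\in Pa_j}\chi_{y_l}(x_l).$$

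For $p\in\mathcal M$ and $z\in\mathbb R$, consider the $T$-marginal of $\prod_j(p_j+zv_j)$ at the point $(t_{y_l})_{l\in T}$. The factors outside $A$ integrate to 1, so this is a polynomial in $z$ of degree at most $|A|$. Its coefficient of $z^{|A|}$ is
$$\int\prod_{j\in A}v_j\,d\mathbf x_{A\setminus T}=\pi(\mathbf y_T)\prod_{l\in T}\beta_{y_l}(t_{y_l}).$$
Indeed, each node of $A\setminus T$ has a child in $A$, whose cutoff removes the term $\beta_*$ and forces the labels to agree.

The corresponding $2\times2$ minor of the marginal density is continuous on $\mathcal M$. Along a line through any given $p$, it is a nonzero polynomial. So it is nonzero on a dense open set, and on that set $x_i$ and $x_{i'}$ are dependent given $\mathbf x_S$. There are finitely many triples $(i,i',S)$. ∎

### Proof of Theorem 9

Let $p$ have the properties in Theorems 6–8. Part 1 is Theorem 6 with $W=V$, together with the identity
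$$\sum_i|S_i|=\sum_{k\ge0}\#\{i:|S_i|>k\}\tag{9}$$
and the fact that no blanket is empty.

If $\mathbf F$ has the form in part 2, its blankets are contained in the families of $\mathcal H$. These have total size $n+|\mathcal E|$, so part 1 forces equality. It remains to prove the converse. Assume that $\operatorname{size}(\mathbf F)=n+|\mathcal E|$.

**Step 1: the Jacobian is nonsingular.** Let $C$ bound the joint density of $\mathbf e=\mathbf F(\mathbf x)$. For every ball $Q$, the area formula gives
$$\int_Qp\le\Pr(\mathbf e\in\mathbf F(Q))\le C\int_Q|\det D\mathbf F| .$$
Hence $|\det D\mathbf F|\ge p/C>0$ everywhere.

**Step 2: conditioning on a triangular part.** Call a pair of $t$-element sets $A=\{a_1,\dots,a_t\}$ and $I=\{i_1,\dots,i_t\}$ *triangular* if
$$a_l\in S_{i_l}\subset\{a_1,\dots,a_l\}\qquad(l\le t).$$
Then $\prod_l\partial_{a_l}F_{i_l}$ is a factor of $\det D\mathbf F$, so each of these derivatives has constant nonzero sign. Consequently $\mathbf e_I$ is a continuous injective function of $\mathbf x_A$, and the two generate the same $\sigma$-algebra.

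It follows that $(e_i)_{i\notin I}$ is independent of $\mathbf x_A$. By (1), its conditional law given $\mathbf x_A=\mathbf z$ is weakly continuous in $\mathbf z$. So that conditional law equals the unconditional law for *every* $\mathbf z$.

**Step 3: extending a triangular part.** We show by induction on $t$ that there is a triangular pair for which $W=V\setminus A$ satisfies
$$\sum_{i\notin I}|S_i\cap W|\le|W|+|\mathcal E_W|.\tag{10}$$
For $t=0$ this is our assumption. Suppose it holds and $W$ is nonempty.

Set $\mathbf x_A=0$. By Step 2, the $|W|$ components outside $I$ are independent with bounded densities under $p_W$. In particular, no $S_i\cap W$ with $i\notin I$ is empty. Theorem 6 gives
$$\#\{i\notin I:|S_i\cap W|\le k\}\le n_k(W)\qquad(k\ge1).$$
Summing as in (9) shows that the left side of (10) is at least
$$\sum_{j\in W}|Fa_j\cap W|=|W|+|\mathcal E_W|.$$
So equality holds for every $k$. The subgraph induced on $W$ has a root, so $n_1(W)\ge1$. Hence $S_i\cap W=\{a\}$ for some $i\notin I$ and $a\in W$.

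The pair $A'=A\cup\{a\}$, $I'=I\cup\{i\}$ is triangular. Apply Step 2 to it. Under $p_W$, the components outside $I'$ have a bounded joint density and are jointly independent of $x_a$. By Theorem 7, at most $|W|-1-d_W(a)$ of them omit $a$ from their blankets. So at least $d_W(a)$ of them contain $a$.

With $W'=W\setminus\{a\}$, we obtain
$$\sum_{l\notin I'}|S_l\cap W'|\le|W|+|\mathcal E_W|-1-d_W(a)=|W'|+|\mathcal E_{W'}| .$$
This completes the induction.

**Step 4: identifying the components.** At $t=n$, give the component $i_l$ the label $a_l$. The sets $S_j\setminus\{j\}$ are then the parent sets of a DAG $\mathcal H$ with $|\mathcal E|$ edges and topological order $a_1,\dots,a_n$.

By Step 2, $e_j$ is independent of the variables preceding $x_j$, and $F_j$ is strictly monotone in $x_j$. Let $K_j$ be the distribution function of $e_j$. The conditional distribution function of $x_j$ given its predecessors is therefore $K_j\circ F_j$ or $1-K_j\circ F_j$.

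This function depends only on $\mathbf x_{S_j}$. So $p$ factorizes over $\mathcal H$, and the function equals $U_j^{\mathcal H}$. Since $p>0$, $K_j$ is strictly increasing on the interval $F_j(\mathbb R^n)$. Thus $F_j=h_j\circ U_j^{\mathcal H}$ with $h_j$ strictly monotone.

**Step 5: identifying the graph.** We finish with the standard argument for sparsest DAGs (Raskutti and Uhler, 2018). By faithfulness, every d-separation of $\mathcal H$ holds in $\mathcal G$. Two nonadjacent nodes of $\mathcal H$ are d-separated by some set, so they are nonadjacent in $\mathcal G$. The edge counts agree, so the skeletons agree.

Take a path $i-l-j$ in the skeleton with $i,j$ nonadjacent. Choose a set $S$ that d-separates $i$ and $j$ in $\mathcal H$, and hence in $\mathcal G$. In either graph, $l$ is a collider on this path exactly when $l\notin S$. The V-structures therefore agree, and Theorem 2 shows that $\mathcal H$ is I-equivalent to $\mathcal G$. ∎

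### Proof of Corollary 11

By Theorem 9 we may assume that $e_j=U_j^{\mathcal H}(\mathbf x)$, with $\mathcal H$ equivalent to $\mathcal G$. Let $u\in(0,1)$ be the value of $U_j^{\mathcal H}$ at $x_j=0$, as a function of the random parents. These parents are independent of $e_j$, so
$$\Pr(x_j\le0,\ e_j\le\tfrac12)=\mathbb E\min(u,\tfrac12)>\tfrac12\mathbb Eu=\Pr(x_j\le0)\Pr(e_j\le\tfrac12).$$
Thus the identity matching is feasible.

The variable $x_j$ is a function of the noises of $j$ and its ancestors in $\mathcal H$, so it is independent of each other noise. A feasible permutation therefore sends every node to itself or to an ancestor. By acyclicity, it is the identity.

Finally, $S_j$ is the family of $j$ in $\mathcal H$, and equivalent DAGs have the same Markov blankets. So line 4 returns $\mathcal H$. ∎

### Proof of Corollary 12

The candidate maps have a common Lipschitz constant, so
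$$d_{BL}(\mathbf F_*P_\ell,\mathbf F_*P)\le C\,d_{BL}(P_\ell,P)$$
uniformly in $\mathbf F$. Almost surely, $\mathbf U^{\mathcal G}$ is therefore feasible for all large $\ell$, and then $\operatorname{size}(\hat{\mathbf F}_\ell)\le n+|\mathcal E|$.

Suppose that a list of blankets $(S_1,\dots,S_n)$ occurs infinitely often. Along a subsequence with these blankets, $\hat{\mathbf F}_\ell$ converges locally uniformly to a map $\mathbf F$ of order $s$. The law $\mathbf F_*P$ is uniform, so $\mathbf F$ is an ICA solution, and its blankets are contained in the $S_i$.

By Theorem 9, its blankets equal the $S_i$ and are the families of an equivalent DAG. There are finitely many lists, so every other list occurs only finitely often. ∎
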